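# Lazy Proximal Updates for Accelerated Stochastic Optimization with Non-Separable Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For empirical risk minimization with linear predictors, accelerated stochastic methods can exploit sparse data when the regularizer is separable. For a general regularizer, their best worst-case bounds require order $\sqrt{\kappa}$ full proximal mappings, where $\kappa$ is the condition number. For smooth convex losses and any strongly convex regularizer, we show that $O(\kappa^{1/3})$ proximal mappings and $O(n+\sqrt{n\kappa})$ sparse row operations suffice simultaneously for each constant-factor error reduction. The remaining work is $O(d\kappa^{2/3}+\kappa^{4/3})$ real arithmetic operations, up to logarithmic factors. When $\kappa^{1/3}\le\min\{n,d\}$, no randomized algorithm can improve the exponent $1/3$. The main tool is an online procedure that replaces many small proximal steps by a few true ones, for any maximal monotone operator.

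## 1. Introduction

We study the regularized empirical risk minimization problem

$$
\min_{x\in\mathbb R^d}\Big\{P(x):=\frac1n\sum_{i=1}^n f_i(a_i^\top x)+g(x)\Big\}.\tag{1}
$$

Each $f_i:\mathbb R\to\mathbb R$ is convex and $(1/\gamma)$-smooth. The regularizer $g$ is proper, closed and $\mu$-strongly convex, and is accessed only through its proximal mapping. For example, $g$ may be a ridge penalty plus a nuclear norm, a total variation penalty, or the indicator of a polyhedron. One proximal mapping then costs a singular value decomposition, a flow computation, or a quadratic program.

Let $A$ have rows $a_i^\top$, let $\rho\ge1/d$ bound its fraction of nonzero entries, and put

$$
\bar R:=\max_i\|a_i\|,\qquad \kappa:=\max\{1,\bar R^2/(\mu\gamma)\}.
$$

SPDC [21] and Katyusha [1] solve (1) in $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ iterations. Tan, Qian, Ma and Zhang [17] obtained this rate with a dual-averaging method, SDAPD, whose coordinates can be evaluated lazily. Its total cost is

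$$
O\big(\rho d\,(n+\sqrt{n\kappa})\log(1/\epsilon)\big)\tag{2}
$$

for every *separable* $g$. Sparse updates are also known for sums of block-separable terms [15]. For a general $g$, however, each iteration of SDAPD needs a full proximal mapping.

Mini-batching [1] and prox skipping [13, 14] reduce the number of proximal mappings to order $\sqrt{\kappa'}\log(1/\epsilon)$, where $\kappa'=\|A\|^2/(n\mu\gamma)$. This $\kappa'$ is of order $\kappa$ whenever the rows share a dominant direction. For Lipschitz objectives, the corresponding bounds are $O(1/\epsilon)$, or $O(1/\sqrt\epsilon)$ under strong convexity [3, 18]; see [9] for a recent summary. Cube-root bounds are known for a different resource, namely full matrix-vector products. They follow for quadratics from conjugate gradient theory [4], and were proved in [10] for composite games with an explicitly known composite term.

In this paper, we show that lazy updates are possible without separability. We give a method that uses

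$$
O\big(\kappa^{1/3}\log(1/\epsilon)\big)
$$

proximal mappings and succeeds with probability at least $3/4$. Its other work is (2) plus $\tilde O(d\kappa^{2/3}+\kappa^{4/3})$ (Theorem 4.2). For Lipschitz losses without strong convexity, it needs $\tilde O(\epsilon^{-2/3})$ proximal mappings and $\tilde O(n+\sqrt n/\epsilon)$ row operations (Corollary 4.3). We also prove that every randomized algorithm needs $\Omega(\min\{\kappa^{1/3},n,d\})$ proximal mappings for (1) (Theorem 5.1). The upper bounds rest on Theorem 2.5, which applies to any maximal monotone operator and any adaptive sequence of proximal requests.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_B^2=x^\top Bx$, and $\mathrm{prox}_g(v)=\arg\min_x\{g(x)+\frac12\|x-v\|^2\}$. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides logarithms. We count exact real arithmetic operations, including square roots, and charge $O(k^3)$ for a symmetric eigendecomposition of order $k$.

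## 2. The Lazy Proximal Algorithm

Let $\mathcal T$ be a maximal monotone operator on $\mathbb R^d$, such as a subdifferential. A *request* is a pair $(\alpha,v)$ with $\alpha>0$ and $v\in\mathbb R^d$. An exact proximal step answers it with $(z,q)$ such that

$$
z+\alpha q=v,\qquad q\in\mathcal T(z).
$$

Many convergence proofs use the inclusion only through the inequality $\sum_t\alpha_t\langle z^t-x^*,q^t-p^*\rangle\ge0$, for one unknown pair with $p^*\in\mathcal T(x^*)$. Our procedure, LazyProx, satisfies the equation exactly and this summed inequality approximately. Its individual answers need not be close to the exact ones.

Three difficulties arise.

1. Requests will be built from stochastic gradients, so they cannot be used to exclude candidate solutions. We let them enter only through a running sum of affine functions, as in dual averaging.
2. Monotonicity is a bilinear condition on $(x^*,p^*)$. We linearize it with an extra variable, following Fitzpatrick [8].
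3. The error in $p^*$ is controlled only in a weak norm $\|\cdot\|_{M^{-1}}$, with $M\succeq I$. A volumetric barrier lets us pay $\log\det M$ for this, rather than a power of $\|M\|$.

We first define the objects used by the algorithm. Write $u=(x,p)$ and $w=(u,r)\in\mathbb R^{2d+1}$. For a pair $(z,q)$, the function

$$
\ell_{(z,q)}(w):=r-\langle x,p\rangle+\langle x-z,p-q\rangle
$$

is affine, with gradient $(-q,-z,1)$. A *resolvent call at* $u=(x,p)$ computes

$$
\hat x=(I+\mathcal T)^{-1}(x+p),\qquad e=x-\hat x,\qquad \hat p=p+e\in\mathcal T(\hat x),
$$

and we write $\hat u=(\hat x,\hat p)$.

To a request $(\alpha,v)$ we attach

$$
h(w):=\alpha\big(r-\langle x,p\rangle\big)+\tfrac14\|x+\alpha p-v\|^2 .
$$

A function of this form appears in the proof of Minty's theorem in [16]. Whenever $z+\alpha q=v$, polarization gives

$$
h(w)=\alpha\,\ell_{(z,q)}(w)+\tfrac14\|(x-\alpha p)-(z-\alpha q)\|^2 .
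$$

Thus $h$ is a convex quadratic. Its tangent at $\bar w=(\bar x,\bar p,\bar r)$ is $\alpha\ell_{(\bar z,\bar q)}$, where

$$
\bar z=\tfrac12(v+\bar x-\alpha\bar p),\qquad \bar q=(v-\bar z)/\alpha.\tag{3}
$$

Fix $M\succeq I$ and an anchor $u^0=(x^0,p^0)$. Let $Q=\mathrm{diag}(I,M^{-1},0)$, and write $\|u\|_Q^2=\|x\|^2+\|p\|_{M^{-1}}^2$. The algorithm keeps an affine function $\psi$ and a nonempty list of *cuts* $s_i$. These are affine functions in which $r$ has coefficient 1. At a point where all cuts are positive, define

$$
b_i=\frac{\nabla s_i}{s_i},\qquad Z=Q+\sum_i b_ib_i^\top\succ0,\qquad \sigma_i=b_i^\top Z^{-1}b_i,\qquad H=Q+\sum_i\sigma_ib_ib_i^\top .
$$

The potential function is

$$
\Phi(w):=\tfrac12\|u-u^0\|_Q^2+\psi(w)+\tfrac12\log\det Z(w),\qquad \Phi^*:=\inf\Phi .
$$

Its last term is Vaidya's volumetric barrier [19], regularized as in [12].

Set $\delta=10^{-9}$ and $\sigma_{\min}=\min_i\sigma_i$. We use three further terms.

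- A point $w$ is *centered* if $\|\nabla\Phi(w)\|_{H^{-1}}\le\min\{\delta,\sigma_{\min}\}$.
- To *recenter* is to take 110 steps $w\leftarrow w-\frac16H^{-1}\nabla\Phi(w)$, with $H$ frozen at the starting point, and to reset a counter $\lambda$ to zero.
- A *trial point* is a minimizer $\bar w$ of $h+\frac\beta2\|\cdot-w\|_Z^2$, where $\beta>0$ is chosen so that $\frac12\le\|\bar w-w\|_Z\le1$.

A trial point is easy to compute. In a basis that diagonalizes $\nabla^2h$ and is orthonormal for $Z$,

$$
\|\bar w-w\|_Z^2=\sum_j\frac{c_j^2}{(\beta+\lambda_j)^2},
$$

where $\lambda_j\ge0$ are the eigenvalues and $c_j$ are the coordinates of $\nabla h(w)$. Since $h$ is unbounded below, some $j$ has $\lambda_j=0$ and $c_j\ne0$. So the equation

$$
\sum_j c_j^2/\max\{\beta,\lambda_j\}^2=1\tag{4}
$$

has a positive root, which is found in closed form after sorting the $\lambda_j$. This root is an admissible $\beta$.

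---

**Algorithm 1. LazyProx**

**Input:** $M\succeq I$ and an anchor $u^0$.

Call the resolvent at $u^0$. Start the list with $s_0=\ell_{\hat u}+\|e\|^2$. Set $\psi=s_0/\|M\|$ and $\lambda=0$. Let $w$ be the point with $u=u^0$ and $s_0(w)=\|M\|$.

**On a request $(\alpha,v)$:** set $z=0$ and $\omega=1$. While $\omega>0$:

1. Compute a trial point $\bar w=(\bar u,\bar r)$.
2. If $h(\bar w)\le0$, call the resolvent at $\bar u$, append
$$s=\ell_{\hat u}-\ell_{\hat u}(w)+\frac{\|\nabla\ell_{\hat u}\|_{Z^{-1}}}{2\sqrt\delta}$$
to the list, and recenter (an *addition*).
3. Otherwise, take $(\bar z,\bar q)$ from (3), let $t=\min\{\omega,\ (\delta^{3/2}-\lambda)/\|\nabla h(\bar w)\|_{Z^{-1}}\}$, and update
$$\psi\leftarrow\psi+t\alpha\ell_{(\bar z,\bar q)},\quad z\leftarrow z+t\bar z,\quad\omega\leftarrow\omega-t,\quad\lambda\leftarrow\lambda+t\|\nabla h(\bar w)\|_{Z^{-1}}.$$
If $\lambda=\delta^{3/2}$, recenter (a *move*).
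4. While $\sigma_{\min}<\delta$, remove a cut with the smallest $\sigma_i$ and recenter (a *removal*).

**Return** $z$ and $q=(v-z)/\alpha$.

---

Additions, moves and removals are called *events*. The first two lemmas adapt the standard estimates for Vaidya's method [2, 19].

**Lemma 2.1.** *Let $0<\varsigma\le\delta$. Suppose that $\sigma_{\min}\ge\varsigma/2$ and $\|\nabla\Phi\|_{H^{-1}}\le100\varsigma$ at $w$. Then $\Phi$ has a minimizer $w^\circ$, with*
$$\|w^\circ-w\|_Z\le\tfrac14,\qquad \Phi(w)-\Phi^*\le10^4\delta^2 .$$
*Recentering produces a centered point $w^+$ with $\|w^+-w\|_Z\le1$.*

*Proof.* Let $G_{ij}=b_i^\top Z^{-1}b_j$, so that $0\preceq G\preceq I$. Differentiation gives

$$
\nabla\tfrac12\log\det Z=-\sum_i\sigma_ib_i,\qquad \nabla\sigma_i=-2\sigma_ib_i+2\sum_jG_{ij}^2b_j.\tag{5}
$$

Hence $\nabla^2\Phi=Q+3\sum_i\sigma_ib_ib_i^\top-2\sum_{i,j}G_{ij}^2b_ib_j^\top$. By the Schur product theorem, $0\preceq G\circ G\preceq\mathrm{diag}(\sigma_i)$. Therefore

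$$
\sigma_{\min}Z\preceq H\preceq\nabla^2\Phi\preceq3H,\tag{6}
$$

and $\Phi$ is convex.

Consider the ball $\|w'-w\|_H\le400\varsigma$. On it, $\|w'-w\|_Z\le400\sqrt{2\varsigma}<1/20$, so each ratio $s_i(w')/s_i(w)$ lies in $[0.95,1.05]$. It follows that $\sigma_i(w')\ge\varsigma/4$ and $\frac12H\preceq H(w')\preceq2H$. By (6), $\frac12H\preceq\nabla^2\Phi\preceq6H$ on the ball.

Strong convexity now gives a minimizer with $\|w^\circ-w\|_H\le200\varsigma$ and $\Phi(w)-\Phi^*\le(100\varsigma)^2$. Each recentering step contracts the $H$-distance to $w^\circ$ by a factor $11/12$, so the steps stay in the ball. The final gradient has $H(w^+)^{-1}$-norm at most $6\sqrt2\cdot200\varsigma\,(11/12)^{110}\le\varsigma/4$. ∎

**Lemma 2.2.** *Suppose that $\sigma_i\le\min\{4\delta,8\sigma_{\min}\}$ at $w$. Let a superscript $-$ refer to the list without cut $i$. Then, at $w$,*

$$
\Phi-\Phi^-=-\tfrac12\log(1-\sigma_i),\qquad \|\nabla\Phi-\nabla\Phi^-\|_{H^{-1}}\le4\sigma_i,\qquad \tfrac12H\preceq H^-\preceq2H,
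$$

*and $\sigma_j^-\ge\sigma_j$ for $j\neq i$.*

*Proof.* The identity is the matrix determinant lemma. From $(1-\sigma_i)Z\preceq Z^-\preceq Z$ we get $\sigma_j\le\sigma_j^-\le2\sigma_j$. By (6), also $\sigma_ib_ib_i^\top\preceq\sigma_i^2Z\preceq8\sigma_iH\preceq\frac12H$. These facts give the bounds on $H^-$.

By (5),
$$\nabla\Phi-\nabla\Phi^-=\frac{1}{1-\sigma_i}\Big(-\sigma_ib_i+\sum_jG_{ij}^2b_j\Big).$$
Here $\|b_i\|_{H^{-1}}^2\le\sigma_i/\sigma_{\min}\le8$. Using $G_{ij}^2\le\sigma_i\sigma_j$ and $G^2\preceq G$, we also have

$$
\Big\|\sum_jG_{ij}^2b_j\Big\|_{H^{-1}}^2\le\sum_j\frac{G_{ij}^4}{\sigma_j}\le\sigma_i\sum_jG_{ij}^2\le\sigma_i^2 .
$$

The gradient bound follows since $(\sqrt8+1)/(1-4\delta)<4$. ∎

The next lemma shows that the potential grows with the number of events, whatever the requests are.

**Lemma 2.3.** *Every recentering satisfies the hypotheses of Lemma 2.1. After $K$ events,*
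$$\Phi^*\ge\tfrac14\delta^{3/2}K-\tfrac32\log\det M .$$

*Proof.* A list with one cut has $\sigma_0=1$ and $\det Z=s_0^{-2}/\det M$. So the initial $w$ minimizes $\Phi$, and initially

$$
\Phi^*=1-\log\|M\|-\tfrac12\log\det M\ge-\tfrac32\log\det M .
$$

We proceed by induction. At the start of each pass through the loop, $\sigma_{\min}\ge\delta$, and $w$ was centered when $\lambda$ was last reset. By (6), until the next event,

$$
\|\nabla\Phi(w)\|_{H^{-1}}\le\delta+\lambda/\sqrt\delta\le2\delta.\tag{7}
$$

*Updates of $\psi$ and moves.* Let $l=\alpha\ell_{(\bar z,\bar q)}$ be the tangent used in step 3. Then $l(\bar w)>0$ and $\nabla l=\beta Z(w-\bar w)$. Hence

$$
l(w)\ge\|\nabla l\|_{Z^{-1}}\|w-\bar w\|_Z\ge\tfrac12\|\nabla l\|_{Z^{-1}} .
$$

By (7) and Lemma 2.1, the minimizer of $\Phi+tl$ is within $Z$-distance $1/4$ of $w$. At that point $l\ge\frac14\|\nabla l\|_{Z^{-1}}$. So $\Phi^*$ increases by at least a quarter of the increase in $\lambda$. Each move is therefore preceded by its own gain of $\delta^{3/2}/4$, and (7) justifies its recentering.

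*Additions.* In the enlarged list the new cut has $\sigma=4\delta/(1+4\delta)$, and all other cuts have $\sigma_j\ge\delta/2$. By Lemma 2.2 and (7), the new gradient norm is at most $2\sqrt2\,\delta+16\delta$. Lemma 2.1 applies with $\varsigma=\delta$. Thus $\Phi^*$ increases by at least $\frac12\log(1+4\delta)-10^4\delta^2\ge\frac32\delta$.

*Removals.* A removal immediately follows a recentering, so $w$ is centered. Put $\varsigma=\sigma_{\min}<\delta$. By Lemma 2.2, the remaining cuts have $\sigma_j\ge\varsigma$, and the new gradient norm is at most $5\sqrt2\,\varsigma$. Lemma 2.1 applies. Thus $\Phi^*$ decreases by at most $-\frac12\log(1-\delta)+10^4\delta^2\le\delta$.

The last cut is never removed, so there are no more removals than additions. Together these two kinds of events gain at least $\delta/4$ each on average. ∎

We now bound the potential from above at a point lying a constant height above the graph of $\mathcal T$.

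**Lemma 2.4.** *Let $p^*\in\mathcal T(x^*)$ and $u^*=(x^*,p^*)$. Let $k\ge2$ be an integer, and put $w^*=(u^*,\langle x^*,p^*\rangle+k^2)$. All cuts are positive at $w^*$, and*
$$s_0(w^*)\le k^2+\|M\|\,\|u^*-u^0\|_Q^2 .$$
*After $K$ events,*
$$\log\det Z(w^*)\le\log\det M+11(K+1)/k .$$

*Proof.* By monotonicity, every resolvent call satisfies $\ell_{\hat u}(w^*)\ge k^2$. In an addition, $h(\bar w)\le0$ implies $\bar r\le\langle\bar x,\bar p\rangle$. Hence $\ell_{\hat u}(\bar w)\le-\|e\|^2$, and so $\ell_{\hat u}(w)\le-\|e\|^2+\|\nabla\ell_{\hat u}\|_{Z^{-1}}$. It follows that every cut, including the initial one, satisfies

$$
s_i^*:=s_i(w^*)\ge k^2+\|e_i\|^2.\tag{8}
$$

For the initial cut, put $\xi=x^*-x^0$ and $\pi=p^*-p^0$. Monotonicity reads $\langle\xi+e_0,\pi-e_0\rangle\ge0$. Therefore

$$
\begin{aligned}
s_0^*-k^2&\le2\langle\xi+e_0,\pi-e_0\rangle+\|e_0\|^2\\
&=\|\xi\|^2+\|\pi\|^2-\|e_0+\xi-\pi\|^2\le\|M\|\,\|u^*-u^0\|_Q^2 .
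\end{aligned}
$$

For the determinant, first replace $Q$ by the larger matrix $\mathrm{diag}(M,I,0)$. Then apply the congruence induced by

$$
(\xi,\pi,r)\mapsto\big(M^{-1/2}(\xi+rp^0),\ \pi+rx^0,\ r\big).
$$

It turns that matrix into $\mathrm{diag}(I,I,0)$, and turns $\nabla s_i$ into $(-\mathcal I(\hat u_i-u^0),1)$. Here $\mathcal I(x,p)=(M^{-1/2}p,x)$ satisfies $\|\mathcal Iu\|=\|u\|_Q$. With $c_i=\mathcal I(\hat u_i-u^0)$, Fischer's inequality gives

$$
\det Z(w^*)\le\det M\cdot\frac{K+1}{k^4}\cdot\det\Big(I+\sum_i\frac{c_ic_i^\top}{(s_i^*)^2}\Big).\tag{9}
$$

Let $u^{(j)}$ be the $u$-part of $w$ after event $j$, with $u^{(0)}=u^0$. Since $Q\preceq Z$, Lemma 2.1 gives $\|u^{(j)}-u^{(j-1)}\|_Q\le1$. Put $y_l=\mathcal I(u^{(kl)}-u^0)$ for $0\le l\le K/k$.

Assign a cut created in event $j$ to the index $l=\lfloor(j-1)/k\rfloor$, and assign the initial cut to $l=0$. The query point of the cut is within $Q$-distance $k$ of $u^{(kl)}$. Thus $c_i=y_l+\varepsilon_i$, where by (8)

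$$
\|\varepsilon_i\|^2\le(k+\sqrt2\|e_i\|)^2\le4s_i^* .
$$

We have $y_0=0$, and at most $k$ cuts are assigned to each $l\ge1$. Let $Y$ have columns $y_l$, $l\ge1$. Since $\log\det(X+X')\le\log\det X+\operatorname{tr}X'$ for $X\succeq I$ and $X'\succeq0$,

$$
\log\det\Big(I+\sum_i\frac{c_ic_i^\top}{(s_i^*)^2}\Big)\le\log\det\big(I+2k^{-3}Y^\top Y\big)+\frac{8(K+1)}{k^2}.
$$

Let $E$ be the unit bidiagonal matrix for which $YE$ has columns $y_l-y_{l-1}$. These columns have norm at most $k$, and $\det E=1$. So every diagonal entry of $E^\top(I+2k^{-3}Y^\top Y)E$ is at most $2+2/k\le3$. Hadamard's inequality gives $\det(I+2k^{-3}Y^\top Y)\le3^{K/k}$. Substituting in (9) and using $\log t\le t$ proves the claim. ∎

We can now prove the main result of this section. LazyProx *at scale* $\theta>0$ is Algorithm 1 with all vectors divided by $\sqrt\theta$. That is, it runs on the operator $x\mapsto\mathcal T(\sqrt\theta x)/\sqrt\theta$, and its answers are scaled back.

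**Theorem 2.5.** *There are absolute constants $c_0,C_0>0$ with the following property. Run LazyProx at scale $\theta$ on a maximal monotone operator $\mathcal T$, with any $M\succeq I$ and any anchor $(x^0,p^0)$. Let $(\alpha_t,v^t)$, $t=1,\dots,T$, be arbitrary requests, possibly chosen adaptively.*

*Each request is answered after finitely many steps, with $z^t+\alpha_tq^t=v^t$. If $K$ events have occurred, then at most $K+1$ resolvent calls have been made. Moreover, for every pair with $p^*\in\mathcal T(x^*)$,*

$$
\begin{aligned}
\sum_{t=1}^T\alpha_t\langle z^t-x^*,q^t-p^*\rangle\ \ge\ c_0\theta K&-\tfrac32\big(\|x^0-x^*\|^2+\|p^0-p^*\|_{M^{-1}}^2\big)\\
&-C_0\theta\Big(1+\log\det M+\sum_{t=1}^T\alpha_t\Big).
\end{aligned}\tag{10}
$$

*Proof.* By scaling we may take $\theta=1$. Put $c_0=\delta^{3/2}/8$ and $k=\lceil6/c_0\rceil$, and take $w^*$ from Lemma 2.4. Write $\psi=s_0/\|M\|+\psi'$. Combining Lemmas 2.3 and 2.4 with $\Phi^*\le\Phi(w^*)$ gives, throughout the run,

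$$
c_0K\le\psi'(w^*)+\tfrac32\|u^*-u^0\|_Q^2+2\log\det M+k^2+1.\tag{11}
$$

During one request, the functions added to $\psi'$ are tangents of $h$ with total weight at most 1. They add at most $\max\{h(w^*),0\}$ to $\psi'(w^*)$, so (11) bounds $K$. Every pass through the loop contains an event or finishes the request. This proves termination.

Finally,
$$\ell_{(\bar z,\bar q)}(w^*)=k^2+\langle\bar z-x^*,(v-\bar z)/\alpha-p^*\rangle$$
is concave in $\bar z$, and the answer $z$ is the weighted average of the points $\bar z$. By Jensen's inequality,

$$
\psi'(w^*)\le\sum_t\alpha_t\big(k^2+\langle z^t-x^*,q^t-p^*\rangle\big).
$$

Now (11) gives (10) with $C_0=k^2+2$. ∎

**Remark 1.** The error in (10) depends on the sum of the step sizes, not on the number of requests. Also, the term $c_0\theta K$ has the favorable sign. The inequality that proves convergence of the calling method will therefore bound the number of resolvent calls as well.

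**Remark 2.** Refining a barrier by cuts only when needed is also the idea behind the method of Dong et al. [7] for decomposable nonsmooth minimization. Their oracle bound depends on the dimensions of the components.

## 3. The Stochastic Lazy Proximal Method

We now apply LazyProx to (1) under the following assumption.

**Assumption 3.1.** Each $f_i$ is convex and $(1/\gamma)$-smooth, and $g$ is proper, closed and $\mu$-strongly convex, with known $\gamma,\mu>0$. A point $x_{\rm in}$ and a bound $\Delta\ge P(x_{\rm in})-P(x^*)$ are given, where $x^*$ is the minimizer.

Let $N=\max\{2,\lceil\kappa^{1/3}\rceil\}$, and write

$$
\frac{P(x)}\mu=F(x)+\frac12\|x\|^2+g_0(x),\qquad F=\frac1n\sum_iF_i,\qquad F_i(x)=\frac{f_i(a_i^\top x)}\mu .
$$

Each $F_i$ is $N^3$-smooth, and $g_0$ is convex. We use the operator $\mathcal T=\partial g_0/N$. Its resolvent is one proximal mapping of $g$:

$$
(I+\mathcal T)^{-1}(v)=\mathrm{prox}_{g/(\mu(N-1))}\big(Nv/(N-1)\big).
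$$

To build the metric, draw $i_1,\dots,i_N$ independently and uniformly from $\{1,\dots,n\}$, and form

$$
\hat\Sigma=\frac1{N\mu\gamma}\sum_{l=1}^Na_{i_l}a_{i_l}^\top .
$$

For $j<N$, let $\Pi_j$ project onto the $j$-th leading eigenvector of $\hat\Sigma$, with $\Pi_j=0$ if $j$ exceeds the rank. Let $\Pi_N=I-\sum_{j<N}\Pi_j$. The parameters are

$$
M=\sum_{j=1}^N\frac Nj\Pi_j,\quad \eta_j=\sqrt{\frac j{N^3}},\quad \tau=\frac1{\sqrt{2N^3}},\quad b=\lceil\sqrt n\rceil+1,\quad \nu=\frac1b,\quad T=\Big\lceil\frac{100}\tau\Big\rceil.\tag{12}
$$

---

**Algorithm 2. One stage of the stochastic lazy proximal method (SLP)**

**Input:** $x^0$, $z^0$ and a scale $\theta$.

Draw the metric (12). Set $\tilde x^0=x^0$, $y^0=z^0$ and $p^0=-\nabla F(x^0)-z^0$. Start LazyProx for $\mathcal T$ with metric $M$, scale $\theta$ and anchor $(z^0,p^0/N)$.

For $t=0,\dots,T-1$:

1. *Data step.* Let $\bar x^t=\tau z^t+\nu\tilde x^t+(1-\tau-\nu)x^t$. Draw a multiset $I_t$ of $b$ independent uniform indices, and set
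$$\zeta^t=\nabla F(\tilde x^t)+\frac1b\sum_{i\in I_t}\big(\nabla F_i(\bar x^t)-\nabla F_i(\tilde x^t)\big),$$
$$\bar z^{t+1}=\frac{z^t-\tau(\zeta^t+p^t)}{1+\tau},\qquad x^{t+1}=\bar x^t+\tau(\bar z^{t+1}-z^t).$$
Set $\tilde x^{t+1}=x^t$ with probability $\nu$, and $\tilde x^{t+1}=\tilde x^t$ otherwise.
2. *Regularizer step.* Let $(\bar y^{t+1},q^{t+1})$ be the answer of LazyProx to the request $(N\tau,\ y^t+\tau p^t)$.
3. *Synchronization.* Put each $j\in\{1,\dots,N\}$ in $\mathcal J_t$ independently with probability $\tau/\eta_j=(2j)^{-1/2}$. With $d_j=\frac12\Pi_j(\bar z^{t+1}-\bar y^{t+1})$, set
$$z^{t+1}=\bar z^{t+1}-\sum_{j\in\mathcal J_t}d_j,\quad y^{t+1}=\bar y^{t+1}+\sum_{j\in\mathcal J_t}d_j,\quad p^{t+1}=p^t+\sum_{j\in\mathcal J_t}\frac{d_j}{\eta_j}.$$

**Output:** $x^+=\frac1T\sum_{t<T}x^t$ and $z^+=\frac1T\sum_{t<T}\bar z^{t+1}$.

---

Step 1 is a mini-batch step of loopless Katyusha [1, 11]. Step 3 is the consensus correction of ProxSkip [14] for two copies of the variable, used with a different frequency in each direction. Keeping two copies will let LazyProx work in a small subspace.

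For the analysis, put $p^*=-\nabla F(x^*)-x^*\in\partial g_0(x^*)$, and define

$$
D(x)=F(x)-F(x^*)-\langle\nabla F(x^*),x-x^*\rangle,\qquad \mathcal E(x,z)=D(x)+\tfrac12\|z-x^*\|^2,
$$

$$
\Gamma(p)=\sum_{j=1}^N\eta_j^2\|\Pi_j(p-p^*)\|^2=N^{-2}\|p-p^*\|_{M^{-1}}^2 .
$$

Convexity of $g_0$ gives $\mu\,\mathcal E(x,x)\le P(x)-P(x^*)$.

The first lemma is where the convergence analysis uses the linear predictors. Its proof is a form of Maurey's sampling argument.

**Lemma 3.2.** *We have $\log\det M\le N$ and $\mathbb E\,\Gamma(p^0)\le8\,\mathcal E(x^0,z^0)$.*

*Proof.* First, $\det M\le N^N/N!\le e^N$. Since $\operatorname{tr}\hat\Sigma\le N^3$, the $j$-th eigenvalue of $\hat\Sigma$ is at most $N^3/j$. Hence $\hat\Sigma\preceq N^2M$.

Put $c_i=a_i/\sqrt{\mu\gamma}$ and $\beta_i=\sqrt{\gamma/\mu}\,\big(f_i'(a_i^\top x^0)-f_i'(a_i^\top x^*)\big)$. Then $\nabla F_i(x^0)-\nabla F_i(x^*)=\beta_ic_i$. Smoothness and convexity of the $f_i$ give $\frac1n\sum_i\beta_i^2\le2D(x^0)$. Write

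$$
p^*-p^0=z^0-x^*+\frac1n\sum_i\beta_ic_i=\xi+\xi',\qquad \xi:=\frac1N\sum_{l=1}^N\beta_{i_l}c_{i_l}.
$$

From $\hat\Sigma\preceq N^2M$ we get $N^{-2}\|\xi\|_{M^{-1}}^2\le\frac1N\sum_l\beta_{i_l}^2$, which has mean at most $2D(x^0)$. By independence and $\|c_i\|^2\le N^3$,

$$
\mathbb E\|\xi'\|^2\le\|z^0-x^*\|^2+2N^2D(x^0).
$$

As $M\succeq I$, we conclude that $\mathbb E\,\Gamma(p^0)\le8D(x^0)+2N^{-2}\|z^0-x^*\|^2$. ∎

Next we track the potential

$$
W_t:=D(x^t)+D(\tilde x^t)+\tfrac12\|z^t-x^*\|^2+\tfrac12\|y^t-x^*\|^2+\Gamma(p^t).
$$

Let $\mathbb E_t$ denote expectation conditioned on everything before iteration $t$.

**Lemma 3.3.** *Each iteration satisfies*

$$
\mathbb E_t\Big[W_{t+1}+\tau D(x^t)+\tau\|\bar z^{t+1}-x^*\|^2+N\tau\big\langle\bar y^{t+1}-x^*,\,q^{t+1}-p^*/N\big\rangle\Big]\le W_t .
$$

*Proof.* We drop the index $t$, and write $\bar z,\bar y,q$ for $\bar z^{t+1},\bar y^{t+1},q^{t+1}$. Let

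$$
B=F(\tilde x)-F(\bar x)-\langle\nabla F(\bar x),\tilde x-\bar x\rangle,\qquad \xi=\zeta-\nabla F(\bar x).
$$

Then $\mathbb E_t\xi=0$. Smoothness and convexity of the $F_i$ give $\tau^2\mathbb E_t\|\xi\|^2\le2N^3\tau^2B/b=\nu B$.

We have $x^{t+1}=\tau\bar z+\nu\tilde x+(1-\tau-\nu)x$, which is a convex combination. The tangent of $D$ at $\bar x$ is at most $0$ at $x^*$, equals $D(\tilde x)-B$ at $\tilde x$, and is at most $D(x)$ at $x$. Since $D$ is $N^3$-smooth,

$$
D(x^{t+1})\le\tau\langle\nabla D(\bar x),\bar z-x^*\rangle+\nu\big(D(\tilde x)-B\big)+(1-\tau-\nu)D(x)+\tfrac14\|\bar z-z\|^2 .
$$

The update of $\bar z$ gives

$$
\tau\nabla D(\bar x)=z-\bar z-\tau(\bar z-x^*)-\tau(p-p^*)-\tau\xi .
$$

We substitute this and use the three relations

$$
\begin{aligned}
\langle z-\bar z,\bar z-x^*\rangle&=\tfrac12\|z-x^*\|^2-\tfrac12\|\bar z-x^*\|^2-\tfrac12\|\bar z-z\|^2,\\
-\tau\langle\xi,\bar z-x^*\rangle&\le-\tau\langle\xi,z-x^*\rangle+\tau^2\|\xi\|^2+\tfrac14\|\bar z-z\|^2,\\
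\mathbb E_tD(\tilde x^{t+1})&=(1-\nu)D(\tilde x)+\nu D(x).
\end{aligned}
$$

The result is

$$
\begin{aligned}
&\mathbb E_t\Big[D(x^{t+1})+D(\tilde x^{t+1})+\big(\tfrac12+\tau\big)\|\bar z-x^*\|^2+\tau\langle p-p^*,\bar z-x^*\rangle\Big]\\
&\qquad\le(1-\tau)D(x)+D(\tilde x)+\tfrac12\|z-x^*\|^2 .
\end{aligned}\tag{13}
$$

In step 2 we have $\bar y-y=\tau(p-Nq)$. Hence

$$
\tfrac12\|\bar y-x^*\|^2-\tfrac12\|y-x^*\|^2\le\tau\langle p-p^*,\bar y-x^*\rangle-\tau\langle Nq-p^*,\bar y-x^*\rangle.\tag{14}
$$

In step 3, selecting $j$ lowers $\frac12\|\bar z-x^*\|^2+\frac12\|\bar y-x^*\|^2$ by $\|d_j\|^2$. It raises $\Gamma$ by $2\eta_j\langle p-p^*,d_j\rangle+\|d_j\|^2$. Different indices act on orthogonal subspaces. Averaged over $\mathcal J_t$, the total change is therefore

$$
\sum_j2\tau\langle p-p^*,d_j\rangle=\tau\langle p-p^*,\bar z-\bar y\rangle .
$$

When this is combined with (13) and (14), the terms containing $p-p^*$ cancel. ∎

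The full method starts from $(x_{\rm in},x_{\rm in})$ and runs stages $s=0,1,\dots$, each from the output of the previous one. Stage $s$ uses the scale

$$
\theta_s=\frac{\Delta_s}{8C_0N},\qquad \Delta_s:=\frac{2^{-s}\Delta}\mu .
$$

**Theorem 3.4.** *Under Assumption 3.1, the output $(x,z)$ of $S$ stages of SLP satisfies*
$$\mathbb E\Big[\frac\mu2\|z-x^*\|^2\Big]\le2^{-S}\Delta .$$
*In expectation, each stage has $O(\kappa^{1/3})$ events, uses $O(\kappa^{1/3})$ proximal mappings of $g$, and evaluates $O(n+\sqrt{n\kappa})$ derivatives $f_i'$.*

*Proof.* Fix the input of a stage, and write $\mathcal E=\mathcal E(x^0,z^0)$ and $\mathcal E^+=\mathcal E(x^+,z^+)$. A stage has finitely many random outcomes, so all expectations below are finite.

Theorem 2.5 applies on every sample path to the pair $(x^*,p^*/N)$. Since $1+\log\det M\le N\tau T$, it gives

$$
\sum_{t<T}N\tau\langle\bar y^{t+1}-x^*,q^{t+1}-p^*/N\rangle\ge c_0\theta K-\tfrac32\big(2\mathcal E+\Gamma(p^0)\big)-2C_0\theta N\tau T .
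$$

Now sum Lemma 3.3 over $t$. Use $W_0=2\mathcal E+\Gamma(p^0)$, $W_T\ge0$, Jensen's inequality and Lemma 3.2. This yields

$$
\tau T\,\mathbb E\mathcal E^++c_0\theta\,\mathbb EK\le25\,\mathcal E+2C_0\theta N\tau T.\tag{15}
$$

Suppose that the input of stage $s$ has $\mathbb E\mathcal E\le\Delta_s$, which holds for $s=0$. Since $100\le\tau T\le101$, inequality (15) gives

$$
\mathbb E\mathcal E^+\le\tfrac14\Delta_s+\tfrac14\Delta_s=\Delta_{s+1},\qquad \mathbb EK\le\frac{51\Delta_s}{c_0\theta_s}=O(N).
$$

Finally, $\nabla F(\tilde x^t)$ is recomputed only when $\tilde x^t$ is reset. So the expected number of derivative evaluations is at most $n+T(2b+\nu n)=O(n+\sqrt{n\kappa})$. ∎

## 4. Efficient Implementation on Sparse Data

A stage makes $O(\sqrt\kappa)$ requests. We now show that most of them can be answered without touching a vector of length $d$. For one stage, let $J$ be the sum of $N$, the number of events, and the number of iterations with $N\in\mathcal J_t$.

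**Lemma 4.1.** *In each stage of SLP, $\mathbb EJ=O(N)$. The stage can be implemented with $O(dJ^2+J^4)+U$ arithmetic operations, where*
$$\mathbb EU=O\big(\rho d(n+\sqrt{n\kappa})+dN^2\big).$$

*Proof.* Since $\eta_N=1/N$, index $N$ is selected $\tau TN=O(N)$ times in expectation. Together with Theorem 3.4, this gives $\mathbb EJ=O(N)$.

We maintain an orthonormal basis of a subspace $\mathcal L\subseteq\mathbb R^d$. Its first vectors are the eigenvectors defining $\Pi_1,\dots,\Pi_{N-1}$. They are obtained from the Gram matrix of the sampled rows in $O(dN^2+N^3)$ operations. We then adjoin $z^0$, $p^0$ and every resolvent output. We also adjoin $\bar z^{t+1}$ whenever $N\in\mathcal J_t$. Thus $\dim\mathcal L=O(J)$.

The space $\mathcal L\times\mathcal L\times\mathbb R$ contains all cut gradients and is invariant under $Q$, $Z$, $H$ and $\nabla^2h$. By induction, it contains all points and gradients computed by LazyProx, and $y^t,p^t\in\mathcal L$. We store these objects by their coordinates in the basis. We also keep $p^t$ as an ordinary vector.

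The following costs depend on $J$.

- A resolvent call or a synchronization of index $N$ needs a change of representation and one Gram–Schmidt step. This costs $O(dJ)$ and happens $O(J)$ times.
- An event costs $O(J^3)$, since both the dimension and the number of cuts are $O(J)$.
- All requests have the same $\alpha$. So the simultaneous diagonalization of $Z$ and $\nabla^2h$ changes only after an event or an extension of $\mathcal L$. It costs $O(J^3)$ each time.
- With this diagonalization, a pass through the loop of Algorithm 1, including the solution of (4), costs $O(J^2)$ apart from its events. There are at most $T+K=O(J^2)$ passes.

These costs add up to $O(dJ^2+J^4)$.

The remaining work is $U$. A uniformly sampled row has at most $\rho d$ nonzero entries on average, so the row operations cost $O(\rho d(n+\sqrt{n\kappa}))$ in expectation. The dense vector operations of step 1 cost $O(dT)=O(dN^{3/2})$. Synchronizing an index $j<N$ costs $O(d)$, and the expected number of such synchronizations is

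$$
T\sum_{j<N}(2j)^{-1/2}=O(N^2).\qquad∎
$$

**Theorem 4.2.** *Suppose that Assumption 3.1 holds and $0<\epsilon\le\Delta$. Let $S=\lceil\log_2(10\Delta/\epsilon)\rceil$. There is a randomized algorithm that returns $z$ with $\frac\mu2\|z-x^*\|^2\le\epsilon$ with probability at least $3/4$. It uses*

- *$O(\kappa^{1/3}S)$ proximal mappings of $g$,*
- *$O((n+\sqrt{n\kappa})S)$ evaluations of derivatives $f_i'$, and*
- *$O\big(\rho d(n+\sqrt{n\kappa})S+d\kappa^{2/3}S^2+\kappa^{4/3}S^4\big)$ arithmetic operations.*

*Proof.* Run $S$ stages of SLP. By Theorem 3.4 and Markov's inequality, the output is inaccurate with probability at most $1/10$.

Consider the totals, over all stages, of $J$, of $U$, and of the number of derivative evaluations. Stop the run if any total exceeds 20 times the bound on its expectation. This happens with probability at most $3/20$. Within these budgets, $\sum J=O(NS)$, so $\sum J^2=O(N^2S^2)$ and $\sum J^4=O(N^4S^4)$. Lemma 4.1 completes the proof. ∎

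**Remark 3.** Up to logarithms, the last two arithmetic terms are dominated by the separable cost (2) when $\kappa\le\min\{\rho^6n^3,d^{3/2}\}$. They are dominated by the proximal work when one proximal mapping costs at least $d\kappa^{1/3}+\kappa$. The count $n+\sqrt{n\kappa}$ is optimal for general finite sums accessed by an oracle [20]. We do not claim that it is optimal for linear predictors.

The usual perturbations extend Theorem 4.2 to all four settings considered in [17].

**Corollary 4.3.** *In Assumption 3.1, either or both of the following replacements may be made.*

- *Instead of being smooth, the $f_i$ are $L$-Lipschitz and have computable proximal mappings.*
- *Instead of being strongly convex, $g$ is convex, and a bound $R_0\ge\|x_{\rm in}-x^*\|$ is known for some minimizer $x^*$.*

*For $0<\epsilon\le\Delta$, a point with $P(x)-P(x^*)\le\epsilon$ can be found with probability at least $3/4$. The bounds of Theorem 4.2 hold with $S=O(\log(2\kappa\Delta/\epsilon))$, where $\kappa$ is computed from $\gamma=\epsilon/(2L^2)$ in the first case and from $\mu=\epsilon/(2R_0^2)$ in the second.*

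*Proof.* Replace each nonsmooth $f_i$ by its Moreau envelope with parameter $\gamma$. A derivative of the envelope costs one scalar proximal mapping. If $g$ is not strongly convex, add $\frac\mu2\|x-x_{\rm in}\|^2$ to it.

The new objective $\hat P$ satisfies $\hat P\ge P-\epsilon/4$ and $\hat P(x^*)\le P(x^*)+\epsilon/4$, and its initial gap is at most $2\Delta$. Apply Theorem 4.2 to $\hat P$ with accuracy $\epsilon/(2\kappa)$. Then take one proximal gradient step from $z$ with step size $1/(\mu\kappa)$. By the standard one-step bound [5], the resulting $x$ satisfies

$$
\hat P(x)-\min\hat P\le\frac{\mu\kappa}2\|z-\arg\min\hat P\|^2\le\frac\epsilon2 .
$$

Hence $P(x)-P(x^*)\le\epsilon$. ∎

The point returned in Corollary 4.3 is the output of a true proximal mapping, so it satisfies any constraints encoded in $g$. Table 1 lists the resulting counts. In each entry, the earlier worst-case bound has exponent $1/2$ in place of $1/3$.

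**Table 1.** Proximal mappings of $g$ needed for accuracy $\epsilon$, up to logarithmic factors and an additive constant.

| | $g$ is $\mu$-strongly convex | $g$ is convex |
|---|---|---|
| $f_i$ is $(1/\gamma)$-smooth | $(\bar R^2/(\mu\gamma))^{1/3}$ | $(\bar R^2R_0^2/(\gamma\epsilon))^{1/3}$ |
| $f_i$ is $L$-Lipschitz | $(\bar R^2L^2/(\mu\epsilon))^{1/3}$ | $(\bar R^2L^2R_0^2/\epsilon^2)^{1/3}$ |

## 5. A Lower Bound on the Number of Proximal Mappings

We finally show that the proximal count in Theorem 4.2 has the right order for a fixed relative accuracy, when $\kappa^{1/3}\le\min\{n,d\}$. The proof uses the fact that the unexplored part of a rotation-invariant random matrix remains rotation invariant. Braverman, Hazan, Simchowitz and Woodworth [6] used this idea for Wishart matrices.

**Theorem 5.1.** *Let $\min\{\kappa^{1/3},n,d\}$ exceed a sufficiently large absolute constant. Consider a randomized algorithm that knows $A$ and the $f_i$, and accesses $g$ through at most $m$ proximal mappings with arbitrary step sizes. Suppose that, on every instance of Assumption 3.1 with these dimensions and condition number at most $\kappa$, it returns $z$ with*
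$$\frac\mu2\|z-x^*\|^2\le10^{-4}\Delta$$
*with probability at least $3/4$. Then $m=\Omega(\min\{\kappa^{1/3},n,d\})$. This holds even for squared losses and rows with at most one nonzero entry.*

*Proof.* **The instances.** Let

$$
k=\Big\lfloor\min\big\{n,\ d/2,\ (\kappa/(2\cdot10^4))^{1/3}\big\}\Big\rfloor\ge8,\qquad \sigma=100k .
$$

Take $\mu=\gamma=1$ and $f_i(t)=t^2/2$. Use each of the first $k$ coordinate vectors as a row $\lfloor n/k\rfloor$ times, and set the other rows to zero. Scale the rows so that $F(x)=\frac{\sigma^2}2\|\Pi x\|^2$, where $\Pi$ projects onto these $k$ coordinates. Then $\bar R^2\le2k\sigma^2\le\kappa$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^{2k}\subseteq\mathbb R^d$, which we reveal to the algorithm. Let $V$ be an independent uniformly random subspace of $\mathbb R^{2k}$. Its dimension is $k+2$ under hypothesis $(+)$ and $k-2$ under hypothesis $(-)$. Set

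$$
g(x)=\tfrac12\|x\|^2-\langle\xi,x\rangle\ \text{ on }V,\qquad g=+\infty\ \text{ elsewhere},\qquad x_{\rm in}=0,\qquad\Delta=50 .
$$

Since $\mathrm{prox}_{tg}(v)=\Pi_V(v+t\xi)/(1+t)$, each query is one product with the projector $\Pi_V$.

**Solving the problem distinguishes the hypotheses.** Let $C$ be the operator $\Pi_V\Pi$ restricted to $V$. Then $x^*=(I+\sigma^2C)^{-1}\Pi_V\xi$. The quantity $X:=2(P(0)-P(x^*))=\langle\xi,x^*\rangle$ satisfies

$$
\|x^*\|^2\le X,\qquad \mathbb EX=\mathbb E\operatorname{tr}(I+\sigma^2C)^{-1}.
$$

Under $(-)$, write $V$ as the range of a Gaussian matrix with two $k\times(k-2)$ blocks $G_1,G_2$. The inverse Wishart formula gives $\mathbb E(G_1^\top G_1)^{-1}=I$. Therefore

$$
\mathbb E\operatorname{tr}C^{-1}=\mathbb E\operatorname{tr}\big[(G_1^\top G_1)^{-1}(G_1^\top G_1+G_2^\top G_2)\big]=(k-2)(k+1)\le k^2 .
$$

So $\mathbb EX\le10^{-4}$. With probability at least $0.99$, the bound $\Delta$ is valid and $\|x^*\|\le0.1$.

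Under $(+)$, the space $V$ contains a uniformly random subspace of dimension $k-2$. Eigenvalue interlacing gives $\mathbb EX\le4+10^{-4}$, so $\Delta$ is valid with probability at least $0.95$. Also, $\ker C$ has dimension at least 2, and $x^*$ and $\xi$ have the same projection onto it. Thus $\|x^*\|^2$ dominates a $\chi_2^2$ variable, and exceeds $0.1$ with probability at least $0.95$.

A successful output has $\|z-x^*\|\le0.1$. So the event $\|z\|>0.2$ has probability at least $0.9\cdot0.75$ under $(+)$, and at most $1-0.99\cdot0.75$ under $(-)$. These numbers differ by more than $0.4$. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of the transcript is at least $0.32$.

**Each query reveals little.** We may assume that $m\le k/4$. Condition on $\xi$ and on the algorithm's random choices. Let $\mathcal W_j$ be the span of the first $j$ queries and answers. It is invariant under $\Pi_V$, and $\Pi_V$ is known on it. So we may assume that the next query is a unit vector $v\in\mathbb R^{2k}$ orthogonal to $\mathcal W_j$.

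Almost surely, $\dim\mathcal W_j=2j$ and $\dim(V\cap\mathcal W_j)=j$. Rotations that fix $\mathcal W_j$ pointwise preserve both the law of $V$ and the transcript. Hence, given the past, $V\cap\mathcal W_j^\perp$ is uniformly random in $\mathcal W_j^\perp$. The next answer is therefore

$$
\Pi_Vv=Bv+\sqrt{B(1-B)}\,v',
$$

where $v'$ is a uniform unit vector orthogonal to $\mathcal W_j$ and $v$, independent of $B$.

Put $a=(k-j)/2$. The law of $B$ is $\mathrm{Beta}(a+1,a-1)$ under $(+)$ and $\mathrm{Beta}(a-1,a+1)$ under $(-)$. These densities have the same normalizing constant, so their divergence is

$$
2\,\mathbb E_{(+)}\log\frac B{1-B}=\frac2a+\frac2{a-1}\le\frac{16}k .
$$

By the chain rule, $16m/k\ge0.32$. Hence $m\ge k/50$. ∎

## 6. Conclusion

We have given a lazy replacement for proximal steps that needs only monotonicity. For smooth, strongly convex empirical risk minimization with linear predictors, it lowers the worst-case number of proximal mappings from order $\sqrt\kappa$ to order $\kappa^{1/3}$ per constant-factor error reduction. It keeps the sparse data cost that was known for separable regularizers, at an additional arithmetic cost of $\tilde O(d\kappa^{2/3}+\kappa^{4/3})$. The exponent $1/3$ is optimal when $\kappa^{1/3}\le\min\{n,d\}$.

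The absolute constants in our analysis are very large, and we make no claim about practical speed. We have not shown that the factor $\log(1/\epsilon)$ in the proximal count is necessary, or that the additional arithmetic cost is unavoidable.
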